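# OUTLIERS CAN SPEED UP ROBUST OPTIMAL TRANSPORT: EXACT RATES FOR UNIFORM LAWS ON SYMMETRIC CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Penalized-weight robust optimal transport (PW-ROT) fits a model with a transport cost that is capped abruptly (power $r=1$, the hard clip of ROBOT) or smoothly ($r>1$). With a fixed fraction of separated outliers, the known guarantee for the hard clip in the one-dimensional uniform location model is $n^{-1/6}$. We find the true rate for the uniform law on any centrally symmetric convex body in $\mathbb R^d$, with squared Euclidean ground cost, a fixed threshold, and an outlier fraction tending to $\epsilon\in(0,1/2)$. For the hard clip and sufficiently distant outliers, the error is $O_P(n^{-(d+1)/(2d)})$. It has a nondegenerate Gaussian limit at this scale when $d\ge2$, and the rate is minimax when $d=1$. Without outliers, the same estimator equals the sample mean with probability tending to one, so *contamination improves its rate*. For $r>1$ and outliers at distance at least $D_n\to\infty$, the bound gains the term $\min\{n^{1/d}f_n,\sqrt{f_n}\}$, where $f_n\asymp D_n^{-(r+1)/(r-1)}$. When $d\ge2$, one cluster of outliers attains this bound, so *a larger sample can increase the error* by an unbounded factor. The proofs show that the estimator balances a pressure on the boundary of the body, and that this pressure depends almost only on nearby observations.

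## 1 INTRODUCTION

Robust optimal transport (OT) limits the influence of outliers by limiting the cost of moving them. ROBOT (Mukherjee et al., 2021) clips the ground cost. PW-ROT (Anonymous, 2027) extends the clip to a family of bounded costs indexed by a power $r\ge1$. A main finding of that paper is that separated outliers trim the fitted model: they absorb a fraction $\epsilon$ of its mass, and the inliers are matched to the rest.

For bounded-support models, this gives consistency of the hard clip, with slow guarantees. For uniform location on the line, the bound is $n^{-1/6}$, and a soft power adds a term of order $D^{-2/(3(r-1))}$ for outliers at distance $D$ (Anonymous, 2027, Theorem D.21 and Remark D.13). The exponent $1/6$ combines an $n^{-1/2}$ fluctuation bound with the cubic growth of the population criterion, and the cubic order is tight. We therefore ask: *how accurate is the estimator itself once outliers have trimmed the model?*

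We answer this by working at the spacing $n^{-1/d}$ between observations. Each inlier occupies a cell of model mass $1/n$, and the mass left to the outliers forms gaps between the cells. The gaps stop disturbances from traveling, so the estimator responds only to the roughly $n^{(d-1)/d}$ cells near the boundary. Averaging that many errors of size $n^{-1/d}$ suggests the rate $n^{-(d+1)/(2d)}$, which we prove.

**Contributions.** All results concern uniform laws on centrally symmetric convex bodies, with squared Euclidean ground cost and a fixed threshold.

1. **The exact rate of the hard clip (Section 4.1).** With a fixed fraction of sufficiently distant outliers, the error is $O_P(n^{-(d+1)/(2d)})$. For $d\ge2$ we prove a central limit theorem, with covariance explicit up to a scalar that depends only on $(d,\epsilon)$. On clean data the rate is only $n^{-1/2}$.
2. **The exact price of softness (Section 4.2).** For $r>1$ we bound the error along every diverging sequence of separations. We prove a matching lower bound for $d\ge2$, and for $d=1$ when the outlier term dominates.
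3. **Locality of model-side trimming (Appendices C and D).** We show that the dual potential at a point is determined, up to a stretched-exponential error, by the observations near it. This holds up to the boundary and however small the fixed fraction $\epsilon>0$ is.

**Organization.** Section 2 discusses earlier work, Section 3 derives the estimating equation, Section 4 states the rates, and Section 5 lists limitations. The appendices contain all proofs.

## 2 RELATED WORK

We compare our results with the theory of OT estimators and credit the tools used in the proofs.

**Minimum-OT estimation.** Bernton et al. (2019) study consistency and one-dimensional root-$n$ limits of minimum Wasserstein estimators. Ma et al. (2026) prove consistency for a clipped metric cost, and Nietert et al. (2023) obtain minimax guarantees for robust distribution estimation. The closest work is Anonymous (2027). Besides the bounds above, it shows that for a point target the bias of a soft power has exact order $D^{-(r+1)/(r-1)}$. We know of no earlier exact rate or limit law for the clipped-cost estimator in our setting. It is classical that jumps in a density permit estimation at rate $1/n$ (Ibragimov & Has'minskii, 1981). Our finding is that outliers cause an OT estimator to exploit these jumps.

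**Partial transport.** Caffarelli & McCann (2010) develop the free-boundary theory, and Huesmann & Sturm (2013) construct optimal semicouplings of Lebesgue measure and a Poisson process. For trimmed uniform samples, del Barrio & Matrán (2013) show that the transport distance has order $n^{-1/d}$ in every dimension. They interpret this rate as a sign of locality. We need locality of the dual solution itself, because we study the minimizer of the transport cost.

**Sources of the techniques.** Reading the dual potential as a pressure is standard in density-constrained transport (Maury et al., 2010; De Philippis et al., 2016). Lemma B.2 is a version of convexity along generalized geodesics (Ambrosio et al., 2005). The graph Laplacian of the cells, and its control by an isoperimetric inequality, come from Kitagawa et al. (2019); see Lévy (2022) for cells with free boundaries. We localize that control with a Caccioppoli iteration. Lemma D.1 adapts the expansion argument for augmenting paths, as used for example by Lyons & Nazarov (2011). Surface-order fluctuations are familiar in stochastic geometry (Yukich, 2015), and the exponent $(d+1)/(2d)$ also arises in Poisson–Voronoi volume approximation (Heveling & Reitzner, 2009).

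## 3 PW-ROT IN A UNIFORM LOCATION MODEL

**Setting.** Let $K=-K\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\nu_\theta$ be uniform on $K+\theta$. We write $|\cdot|$ for volume, $\|\cdot\|$ for the Euclidean norm, $dS$ for surface measure, and $\mathbf n$ for the outer unit normal. Put
$$M_K=\int_{\partial K}\mathbf n\mathbf n^\top dS,$$
a positive definite matrix.

The sample $x_1,\dots,x_n$ has empirical law $P_n$. It contains $n-m$ i.i.d. inliers from $\nu_{\theta_0}$ and $m=\epsilon_nn$ outliers. The outliers may depend on the inliers and lie at distance at least $D_n$ from $\theta_0$. Unless stated otherwise, $\epsilon_n\to\epsilon\in(0,1/2)$.

For fixed $\lambda>0$ and $r\ge1$, the PW-ROT cost is
$$h(x,y)=\rho(\|x-y\|^2),\qquad \rho(s)=\min_{0\le w\le1}\{w^rs/r+\lambda(1-w)\}.$$
The function $\rho$ is nondecreasing and tends to $\lambda$. It satisfies $\rho(s)\le s/r$, with equality for $s\le\lambda$. Beyond the threshold, $r\nabla_yh(x,y)=-2\psi_r(x-y)$, where
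$$\psi_1=0,\qquad \psi_r(z)=(\lambda/\|z\|^2)^{r/(r-1)}z\quad(r>1).$$
The estimator $\hat\theta_n$ is any measurable minimizer over $\mathbb R^d$ of $F_n(\theta)=\min_{\pi\in\Pi(P_n,\nu_\theta)}\int h\,d\pi$. We consider two regimes:

- **(H)** $r=1$ and $D_n>2(\operatorname{diam}K+\sqrt\lambda)$;
- **(S)** $r>1$ and $D_n\to\infty$, at any speed.

**Cells and pressure.** Translate so that $\theta_0=0$, and put
$$L=(n/|K|)^{1/d},\qquad A=L^{d-1},\qquad \Omega=LK.$$
Then $|\Omega|=n$, and $\partial\Omega$ has area of order $A$. Let $X$ be the set of inliers multiplied by $L$. Its quadratic transport cost into the trimmed model is
$$\Phi(t)=\min\Big\{\sum_{x\in X}\int\|y-x\|^2d\sigma_x(y):\ \sigma_x\text{ probability measures},\ \sum_x\sigma_x\le\mathrm{Leb}|_{\Omega+t}\Big\}.$$

For a set $Y$ of *sites* with *prices* $p=(p_x)_{x\in Y}$, define the *pressure* and the *cells* by
$$u_p(y)=\sup_{x\in Y}(p_x-\|y-x\|^2)_+,\qquad V_x(p)=\{y\in\Omega:\ p_x-\|y-x\|^2=u_p(y)\}.$$
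We call $p$ an *equilibrium* if every cell has volume one. When $\#Y<n$ there is exactly one equilibrium (Lemma C.1). We write $u_Y$ for its pressure and define the *boundary force*
$$G(Y)=-\int_{\partial\Omega}u_Y\,\mathbf n\,dS .$$

**Proposition 3.1 (Estimating equation).** *The function $\Phi$ is convex and differentiable, with $\nabla\Phi(t)=G(X-t)$. Under (H) or (S), $\hat\theta_n\to0$ in probability, and the following holds with probability tending to one. If $\psi\in\mathbb R^d$ and $\beta\ge0$ satisfy $\|\psi_r(x_i-y)-\psi\|\le\beta$ for all outliers $x_i$ and all $y\in K+\hat\theta_n$, then*
$$\big\|\nabla\Phi\big(L(\hat\theta_n+\psi)\big)-2nL\psi\big\|\le6nL\beta .\tag{1}$$

(Proof: Appendix B and Lemma C.1.) For the hard clip we may take $\psi=0$ and $\beta=0$, so the estimator makes the boundary force vanish. For a soft power, the boundary force must offset the pull of the outliers.

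## 4 THEORETICAL ANALYSIS

The rates follow from equation (1) and two descriptions of the boundary force. The force is linear for shifts much smaller than a cell and quadratic for shifts much larger than a cell. From now on $n$ is large, and $c,C$ denote positive constants that depend only on $(K,\epsilon,\lambda,r)$.

**Proposition 4.1 (Small shifts).** *Let $d\ge2$. There are $\kappa,\varsigma\in(0,\infty)$, depending only on $(d,\epsilon)$, such that $A^{-1/2}\nabla\Phi(0)\Rightarrow\mathcal N(0,\varsigma^2M_K)$ and, for every deterministic $t_n\to0$,*
$$\nabla\Phi(t_n)=\nabla\Phi(0)+\kappa AM_Kt_n+o_P\big(\sqrt A+A\|t_n\|\big).$$

**Proposition 4.2 (Large shifts).** *Let $d\ge1$.*

*(a) For $\|t\|\le L$, $\mathbb E\|\nabla\Phi(t)\|\le CA(1+\|t\|^2)$.*

*(b) For $C\le T\le cL$, with probability at least $1-C/T$, we have $\|\nabla\Phi(t)\|\ge cAT^2$ for all $\|t\|\ge T$.*

Both propositions are proved in Appendix E.

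### 4.1 The hard clip

**Theorem 4.3 (Exact rate with separated outliers).** *Assume (H) and $\epsilon_n\to\epsilon\in(0,1/2)$.*

*(a) If $d\ge2$, then*
$$\Big(\frac n{|K|}\Big)^{\frac{d+1}{2d}}(\hat\theta_n-\theta_0)\ \Rightarrow\ \mathcal N\Big(0,\ \frac{\varsigma^2}{\kappa^2}M_K^{-1}\Big).$$

*(b) If $d=1$, then $\hat\theta_n-\theta_0=O_P(1/n)$.*

**Proposition 4.4 (Clean data).** *If $m=0$, then for every $r\ge1$ the estimator equals the sample mean with probability tending to one.*

**What Theorem 4.3 says.** (Proofs: Appendix A.2.) On the line, the guarantee $n^{-1/6}$ improves to $n^{-1}$. No estimator does better uniformly: with the same outliers, two parameters at distance $|K|/(2n)$ give sample laws within total variation $1/2$. For $d\ge2$ the limit is nondegenerate, so the rate of this estimator cannot be improved. The limit involves neither $\lambda$ nor the positions of the outliers.

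The rate is faster than the clean-data rate $n^{-1/2}$ by a factor $n^{1/(2d)}$. In particular, appending a fixed fraction of artificial distant points to a clean sample makes ROBOT converge faster in this model.

### 4.2 The role of $r$

Define the pull of an outlier at distance $D_n$, and the resulting rate, by
$$f_n=\sqrt\lambda\Big(\frac{\sqrt\lambda}{D_n}\Big)^{\frac{r+1}{r-1}},\qquad e_n=n^{-\frac{d+1}{2d}}+\min\big\{n^{1/d}f_n,\ \sqrt{f_n}\big\}.$$

**Theorem 4.5 (Exact price of softness).** *Assume (S) and $\epsilon_n\to\epsilon\in(0,1/2)$.*

*(a) For every outlier configuration, $\|\hat\theta_n-\theta_0\|=O_P(e_n)$.*

*(b) Suppose all outliers lie within $o(D_n)$ of a deterministic point $\theta_0+z_n$ with $\|z_n\|=D_n$. If $d=1$, suppose also that $n^2f_n\to\infty$. Then $\mathbb P(\|\hat\theta_n-\theta_0\|\le\delta_ne_n)\to0$ for every sequence $\delta_n\to0$.*

**What Theorem 4.5 says.** (Proof: Appendix A.3.) For a point target, softness costs order $f_n$. For the correctly specified uniform model it costs much more, because only the boundary cells resist the pull. With $d\ge2$ and one cluster of outliers, there are three regimes:

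| Sample size | Exact order of the error | Dependence on $n$ |
|---|---|---|
| $n\le f_n^{-2d/(d+3)}$ | $n^{-(d+1)/(2d)}$ | decreasing |
| $f_n^{-2d/(d+3)}\le n\le f_n^{-d/2}$ | $n^{1/d}f_n$ | increasing |
| $n\ge f_n^{-d/2}$ | $\sqrt{f_n}$ | constant |

For example, take $r=2$, $d=5$ and a cluster at distance $D\to\infty$. A sample of size $D^{15/4}$ gives an error of order $D^{-9/4}$. Any sample of size at least $D^{15/2}$ gives the larger order $D^{-3/2}$.

On the line, the theorem replaces the earlier outlier term $D^{-2/(3(r-1))}$ by the sharp order $D^{-(r+1)/(2(r-1))}$.

## 5 LIMITATIONS AND CONCLUSION

**Limitations.** The results are asymptotic, with $d$, $K$, $\lambda$ and $\epsilon$ fixed, and they concern exact minimizers. The constants $\kappa$ and $\varsigma$ are defined by a half-space problem and are not computed. Central symmetry makes the mean boundary force zero; we do not bound the bias for other bodies or treat nonuniform densities. We claim minimax optimality only for $d=1$, and we report no experiments.

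**Conclusion.** In these models, the trimming caused by outliers turns robust OT from an average over the sample into an average over the boundary. This speeds up the hard clip to $n^{-(d+1)/(2d)}$ and amplifies the residual pull that soft powers leave to the outliers.

## A PROOFS OF THE MAIN-TEXT RESULTS

This appendix deduces the rates from Propositions 3.1, 4.1 and 4.2, which are proved in Appendices B–E. Throughout, $\theta_0=0$.

### A.1 Inverting the boundary force

Let $\Psi$ be the gradient of a convex function. Let $Q\subset Q'$ be concentric coordinate cubes of half-sides $T$ and $2T$. For every $b\in\mathbb R^d$,
$$\sup_{z\in Q}\|\Psi(z)-b\|_1\le3\max_{z'\text{ vertex of }Q'}\|\Psi(z')-b\|_1.\tag{2}$$
To see this, choose $z'$ so that the coordinates of $z'-z$ have the signs of those of $\Psi(z)-b$. Their moduli lie in $[T,3T]$, and monotonicity gives $\langle\Psi(z)-b,z'-z\rangle\le\langle\Psi(z')-b,z'-z\rangle$.

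**Lemma A.1.** *Let $d\ge2$ and $A^{-1/2}\le T_n\to0$. Then $\sup_{\|t\|\le T_n}\|\nabla\Phi(t)\|=O_P(AT_n)$. Every random $\tilde t$ with $\nabla\Phi(\tilde t)=O_P(AT_n)$ satisfies*
$$\tilde t=(\kappa AM_K)^{-1}\big(\nabla\Phi(\tilde t)-\nabla\Phi(0)\big)+o_P(T_n).\tag{3}$$

*Proof.* By Proposition 4.1, $\Psi_n(z)=(\nabla\Phi(T_nz)-\nabla\Phi(0))/(AT_n)$ converges in probability to $\kappa M_Kz$ for each $z$. Covering a ball by small cubes and applying (2) makes the convergence locally uniform. Since $\nabla\Phi(0)=O_P(\sqrt A)$, the first claim follows.

For a unit vector $e$, the function $a\mapsto\langle\Psi_n(ae),e\rangle$ is nondecreasing. As $M_K$ is positive definite, tightness of $\Psi_n(\tilde t/T_n)$ therefore implies tightness of $\tilde t/T_n$. Local uniform convergence now gives (3). □

### A.2 Proofs of Theorem 4.3 and Proposition 4.4

Under (H), equation (1) gives $\nabla\Phi(L\hat\theta_n)=0$ with probability tending to one. For $d\ge2$, apply (3) with $T_n=A^{-1/2}$:
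$$L^{(d+1)/2}\hat\theta_n=-(\kappa M_K)^{-1}A^{-1/2}\nabla\Phi(0)+o_P(1).$$
Proposition 4.1 gives part (a). For $d=1$, Proposition 4.2(b) gives $\mathbb P(\|L\hat\theta_n\|\ge T)\le C/T+o(1)$, which is part (b).

For $m=0$, equation (6) below reads $\int(y-x)\,d\pi=0$. Since $\nu_\theta$ has mean $\theta$, Proposition 4.4 follows. □

### A.3 Proof of Theorem 4.5

Put $a_n=L^2f_n$. Then $Le_n\asymp A^{-1/2}+\min\{a_n,\sqrt{a_n}\}$ and $nLf_n=|K|Aa_n$. By passing to subsequences, we may assume $a_n\to a\in[0,\infty]$.

*Part (a).* Take $\psi=0$ and $\beta=Cf_n$ in (1). This gives $\|\nabla\Phi(L\hat\theta_n)\|\le CAa_n$. If $d\ge2$ and $a=0$, apply (3) with $T_n=A^{-1/2}+a_n$. Otherwise $Le_n\asymp1+\sqrt{a_n}$, and we apply Proposition 4.2(b) with $T=B(1+\sqrt{a_n})=o(L)$. For every large constant $B$ it gives $\mathbb P(\|L\hat\theta_n\|\ge T)\le C/B+o(1)$.

*Part (b).* Take $\psi=\psi_r(z_n)$, so that $\|\psi\|=f_n$. By homogeneity of $\psi_r$, we may take $\beta=o(f_n)$. For $\tilde t=L(\hat\theta_n+\psi)$, equation (1) gives
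$$\nabla\Phi(\tilde t)=2|K|AL^2\psi+o_P(Aa_n).\tag{4}$$
Since $L\|\psi\|=o(\min\{a_n,\sqrt{a_n}\})$, it suffices to bound $\|\tilde t\|$ from below.

If $a=0$, then $d\ge2$. Put $T_n=A^{-1/2}+a_n$. Along a further subsequence, $L^2\psi/T_n\to z$ and $A^{-1/2}/T_n\to1-\|z\|$. By (3) and (4), $\tilde t/T_n$ converges in law. The limit is a nondegenerate Gaussian if $\|z\|<1$ and a nonzero constant if $\|z\|=1$. Neither has an atom at zero.

If $0<a<\infty$, then again $d\ge2$. For $A^{-1/2}\le T_n\to0$, Lemma A.1 gives $\sup_{\|t\|\le T_n}\|\nabla\Phi(t)\|=o_P(A)$. By (4), $\mathbb P(\|\tilde t\|\le T_n)\to0$.

If $a=\infty$, let $1\le T_n=o(\sqrt{a_n})$. Proposition 4.2(a) and (2) give $\sup_{\|t\|\le T_n}\|\nabla\Phi(t)\|=O_P(AT_n^2)=o_P(Aa_n)$. The same conclusion follows. □

## B REDUCTION TO A CONVEX PROBLEM

We show that the cap is inactive on inlier paths and then derive (1). This appendix uses the original length scale. Write an optimal plan at $\hat\theta_n$ as $\pi=\pi_I+\pi_O$, its inlier and outlier parts.

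**Lemma B.1 (Inlier paths are short).** *Assume (H), (S), or $m=0$. Then $\hat\theta_n\to0$ in probability. With probability tending to one, $\|x-y\|^2<\lambda$ on the support of $\pi_I$.*

*Proof.* Let $\Delta=\operatorname{diam}K$. Sending the inliers to $(1-\epsilon_n)\nu_0$ gives $F_n(0)\le\epsilon_n\lambda+o_P(1)$. Under (H) or (S), $\lambda'_n=\rho((D_n/2-\Delta)^2)\to\lambda$.

If $\|\theta\|\ge D_n/2$, every inlier path costs at least $\lambda_n'$. Since $\epsilon<1/2$, with probability tending to one no such $\theta$ is a minimizer. If $\|\theta\|<D_n/2$, every outlier path costs at least $\lambda_n'$. Hence $\int h\,d\pi_I=o_P(1)$, which also holds when $m=0$.

Fix $\delta>0$. With probability tending to one, all balls $B(z,\delta)$ with $z\in K$ carry inlier mass bounded away from zero. Paths longer than $\delta$ carry $\pi_I$-mass $o_P(1)$. So for every $z\in K$, the support of $\pi_I$ contains a pair with both ends within $2\delta$ of $z$. Taking $z$ to minimize $\langle\hat\theta_n,\cdot\rangle$ on $K$ gives $\|\hat\theta_n\|\le2\delta$.

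Now let $(x,y)$ lie in the support of $\pi_I$. Divide the segment from $x$ to $y-\hat\theta_n$ into $k$ equal parts, and choose such a pair $(x^j,y^j)$ near each interior division point. Put $x^0=x$ and $y^k=y$. Cyclical monotonicity (Villani, 2009, Theorem 5.10) gives
$$h(x,y)\le\sum_{j=0}^{k-1}h(x^j,y^{j+1})\le\frac kr\Big(\frac\Delta k+4\delta\Big)^2.$$
This is below $\lambda/r$ if we take $k$ large and then $\delta$ small. □

Since $h(x,y)\le\|x-y\|^2/r$, on this event $(\hat\theta_n,\pi)$ also minimizes
$$\int\|x-y\|^2d\pi_I+\int rh\,d\pi_O\tag{5}$$
over all parameters and plans. Translating all targets by a common vector and differentiating gives
$$\int(y-x)\,d\pi_I=\int\psi_r(x-y)\,d\pi_O.\tag{6}$$

Let $\mu$ put mass $1/n$ on each inlier, and let $\mathcal S_\theta$ be the set of measures $\sigma\le\nu_\theta$ of mass $1-\epsilon_n$. Put $\phi(\theta)=\min_{\sigma\in\mathcal S_\theta}\mathcal W_2^2(\mu,\sigma)$, with minimizer $\sigma_\theta$. Then $\Phi(t)=nL^2\phi(t/L)$.

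**Lemma B.2 (Convexity).** *The function $\phi$ is convex and differentiable, with $\nabla\phi(\theta)=2(\int y\,d\sigma_\theta-\int x\,d\mu)$. For $\sigma\in\mathcal S_\theta$,*
$$\mathcal W_2^2(\mu,\sigma)\ge\phi(\theta)+\mathcal W_2^2(\sigma,\sigma_\theta).\tag{7}$$

*Proof.* Take $\sigma^j\in\mathcal S_{\theta^j}$ for $j=0,1$, with optimal plans $\sum_i\delta_{x_i}\otimes\sigma_i^j$. Let $\sigma_i^s$ be the displacement interpolation from $\sigma_i^0$ to $\sigma_i^1$. It is supported in $K+\theta^s$, where $\theta^s=(1-s)\theta^0+s\theta^1$. Its density is at most $1/|K|$, because displacement interpolation preserves a common upper bound on densities (McCann, 1997).

For $i\ne k$, cyclical monotonicity separates $\sigma_i^j$ from $\sigma_k^j$ by a hyperplane with normal $x_i-x_k$, with the same orientation for both $j$. The interpolants are therefore separated too, so $\sum_i\sigma_i^s\in\mathcal S_{\theta^s}$. Expanding the square gives
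$$\phi(\theta^s)\le(1-s)\mathcal W_2^2(\mu,\sigma^0)+s\mathcal W_2^2(\mu,\sigma^1)-s(1-s)\mathcal W_2^2(\sigma^0,\sigma^1).$$
This proves convexity. Taking $\theta^0=\theta^1=\theta$, $\sigma^0=\sigma_\theta$ and $s\downarrow0$ proves (7).

Finally, translating $\sigma_\theta$ gives $\phi(\theta+b)\le\phi(\theta)+2\langle b,\int y\,d\sigma_\theta-\int x\,d\mu\rangle+\|b\|^2$. A convex function with this upper bound is differentiable with the stated gradient. □

*Proof of (1).* Write $rh(x,y)=-2\langle\psi,y\rangle+h_1(x,y)$. For each outlier $x$, the function $h_1(x,\cdot)$ is $2\beta$-Lipschitz on $K+\hat\theta_n$. Let $\sigma$ be the target marginal of $\pi_I$, and let $\sigma^\psi\in\mathcal S_{\hat\theta_n+\psi}$ be its translate by $\psi$. Completing the square in (5) shows that $\sigma$ minimizes
$$\mathcal W_2^2(\mu,\sigma^\psi)+\mathrm{OT}_{h_1}(P_n-\mu,\ \nu_{\hat\theta_n}-\sigma)$$
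over $\mathcal S_{\hat\theta_n}$.

The second term is $2\beta$-Lipschitz in $\sigma$ for $\mathcal W_1$. This follows by gluing, since $\mathcal W_1$ depends only on the difference of its arguments. Put $\omega=\mathcal W_2(\sigma^\psi,\sigma_{\hat\theta_n+\psi})$. Then (7) gives $\omega^2\le2\beta\omega$, so $\omega\le2\beta$.

By (6), $\int y\,d\sigma^\psi-\int x\,d\mu$ is within $\beta$ of $\epsilon_n\psi+(1-\epsilon_n)\psi=\psi$. Hence $\|\frac12\nabla\phi(\hat\theta_n+\psi)-\psi\|\le3\beta$, and rescaling gives (1). □

## C EQUILIBRIA AND LOCALITY

This appendix is deterministic, and $\Omega$ may be any closed convex set with nonempty interior. Sites form a locally finite set and need not lie in $\Omega$. Cells are convex, overlap in null sets, and satisfy $V_x\subset\bar B(x,R_x)$ with $R_x=\sqrt{p_x}$.

We use weak duality in the following form. If $u\ge0$ and $q_x\le u(y)+\|x-y\|^2$ for all $x\in X$ and $y\in\Omega+t$, then
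$$\Phi(t)\ge\sum_xq_x-\int_{\Omega+t}u.\tag{8}$$

**Lemma C.1 (Existence and monotonicity).** *If $\#Y<|\Omega|<\infty$, then $Y$ has a unique equilibrium. Adding sites, subject to the same bound, lowers no price. In the setting of Section 3, $\nabla\Phi(t)=G(X-t)$.*

*Proof.* The function $p\mapsto\sum_xp_x-\int_\Omega u_p$ has partial derivatives $1-|V_x(p)|$. It tends to $-\infty$ at infinity, because $\int_\Omega u_p\ge|\Omega|(\max_xp_x)_+-O(1)$. Any maximizer is an equilibrium.

Let $p,p'$ be equilibria of $Y\subset Y'$, and suppose $Z=\{x\in Y:p_x>p_x'\}$ is nonempty. The closed set $U=\bigcup_{x\in Z}V_x(p')$ has volume $\#Z$. Let $U'$ be the set of $y\in\Omega$ where $\max_{x\in Z}(p_x-\|y-x\|^2)$ strictly exceeds both zero and the corresponding maximum over $Y\setminus Z$. Then $U'$ is relatively open and $U\subset U'\subset\bigcup_{x\in Z}V_x(p)$.

So $U'\setminus U$ is relatively open and null, hence empty. Connectedness gives $U=\Omega$, contradicting $\#Z<|\Omega|$. This proves monotonicity and uniqueness.

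The equilibrium cells attain equality in (8), so they form an optimal allocation. On $V_x$ we have $\nabla u(y)=-2(y-x)$ almost everywhere. Lemma B.2 and the divergence theorem give $\nabla\Phi(t)=-\int_\Omega\nabla u_{X-t}=G(X-t)$. □

**Definition C.2.** For $R\ge1$ put $\ell=R^{1/(4d+2)}$. An equilibrium is *$R$-regular at $o$* if

- **(R1)** $R_x\le\ell$ for every site with $\|x-o\|<R+R_x$;
- **(R2)** $|\{u=0\}\cap\Omega\cap\bar B(x,\ell)|\ge1$ for every site with $\|x-o\|<R$.

**Lemma C.3 (Locality).** *Let two site sets agree in $B(o,R)$, with $R\ge C$. Let $p,p'$ be equilibria for them in $\Omega$, both $R$-regular at $o$. Then their prices in $B(o,R/2)$, and their pressures on $B(o,R/4)$, differ by at most $Ce^{-c\sqrt R}$. The constants depend only on $d$.*

*Interpretation.* If every cell has unused space nearby, distant changes in the data have almost no effect.

*Proof.* *Step 1 (interpolation).* Take $o=0$ and keep only the common sites in $B(0,R)$. By (R1), this changes no cell of a site in $B(0,R-2\ell)$. All cells used below are of this kind.

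Put $v=(p'-p)_+$, $p^s=p'-(1-s)v$ and $V_x^s=V_x(p^s)$. The cell $V_x^0$ contains $V_x(p)$ if $v_x>0$, and it contains $V_x(p')$ otherwise. Thus $|V_x^0|\ge1=|V_x^1|$. The set $\{(s,y):y\in V_x^s\}$ is convex, so Brunn–Minkowski gives $|V_x^s|\ge1$ for all $s\in[0,1]$.

Each cell has diameter at most $2\ell$ and perimeter at most $C\ell^{d-1}$. Condition (R2) persists because $p^s\le p'$.

*Step 2 (energy inequality).* Let $F_{xx'}=V_x^s\cap V_{x'}^s$. Introduce a label $*$ for unused space, and let $F_{x*}$ be the part of $V_x^s$ on the sphere $\partial B(x,\sqrt{p_x^s})$. With areas measured in the interior of $\Omega$, put
$$c_{xx'}=\frac{\operatorname{area}F_{xx'}}{2\|x-x'\|},\qquad c_{x*}=\frac{\operatorname{area}F_{x*}}{2\sqrt{p_x^s}},$$
$$\mathcal E_s(g,g')=\sum_{\{x,x'\}}c_{xx'}(g_x-g_{x'})(g'_x-g'_{x'}).$$
The sum includes the label $*$, at which all functions are zero.

Cell volumes are Lipschitz in $s$. The faces $F_{xx'}$ and $F_{x*}$ move outward at speeds $(v_x-v_{x'})/(2\|x-x'\|)$ and $v_x/(2\sqrt{p_x^s})$. Hence $\frac d{ds}|V_x^s|=\sum_{x'}c_{xx'}(v_x-v_{x'})$ for almost every $s$. For any cutoff $\chi$ vanishing outside $B(0,3R/4)$,
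$$\int_0^1\mathcal E_s(v,\chi^2v)\,ds=\sum_x\chi_x^2v_x\big(|V_x^1|-|V_x^0|\big)\le0.\tag{9}$$

*Step 3 (Poincaré inequality).* On a bounded open convex set $B$, every function $\tilde g$ of bounded variation satisfies $\int_B|\tilde g-\operatorname{mean}_B\tilde g|\le\frac12\operatorname{diam}(B)\,|D\tilde g|(B)$ (Acosta & Durán, 2004). For a site $x$ with $\|x\|<3R/4$, apply this to $\tilde g=\sum_{x'}g_{x'}\mathbb 1_{V_{x'}^s}$ on the interior $B_x$ of $\Omega\cap\bar B(x,\ell)$. This function equals $g_x$ on a set of volume at least one, and zero on another such set. Therefore
$$|g_x|\le\ell\sum_{\{x',x''\}}\operatorname{area}(F_{x'x''}\cap B_x)\,|g_{x'}-g_{x''}|.$$

At most $C\ell^d$ cells meet $B_x$, so the total face area there is at most $C\ell^{2d-1}$. Each face has area at most $4\ell$ times its coefficient $c_{x'x''}$, and it meets at most $C\ell^d$ of the sets $B_x$. Cauchy–Schwarz and summation give
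$$\sum_{\|x\|<3R/4}g_x^2\le C\ell^{3d+2}\,\mathcal E_s(g,g).\tag{10}$$

*Step 4 (iteration).* Put $\Sigma(a)=\sum_{\|x\|<a}v_x^2$. For $a+b+2\ell\le3R/4$, let $\chi$ be $1/b$-Lipschitz, equal to one on $B(0,a)$ and zero outside $B(0,a+b)$. Then
$$\mathcal E_s(\chi v,\chi v)-\mathcal E_s(v,\chi^2v)=\sum_{\{x,x'\}}c_{xx'}v_xv_{x'}(\chi_x-\chi_{x'})^2\le C\ell^db^{-2}\,\Sigma(a+b+2\ell).$$
Combining this with (9), (10) and $\ell^{4d+2}=R$ gives
$$\Sigma(a)\le CRb^{-2}\,\Sigma(a+b+2\ell).$$
Choose $b\asymp\sqrt R$ so that the factor is $1/2$. Starting from $a=R/2$, we can iterate at least $c\sqrt R$ times. Since $\Sigma(3R/4)\le CR^d\ell^4$, we get $\Sigma(R/2)\le Ce^{-c\sqrt R}$.

Exchanging $p$ and $p'$ proves the claim for prices. By (R1), only these prices affect the pressure on $B(0,R/4)$. □

## D RANDOM CONFIGURATIONS

We now verify regularity for random sites in $\Omega=LK$. Convexity gives the following facts for $z\in\Omega$:

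- $|\Omega\cap B(z,s)|\ge cs^d$ for $s\le CL$;
- $|\Omega\cap B(z,as)|\le a^d|\Omega\cap B(z,s)|$ for $a\ge1$;
- $\partial\Omega\cap B(z,s)$ has area at most $Cs^{d-1}$;
- the $s$-neighborhood of $\partial\Omega$ has volume at most $CAs$ for $s\le L$.

Take at most $(1-\epsilon/2)n$ i.i.d. uniform points of $\Omega$, and at most one further point of $\Omega$. Move each point, in any way, by at most $\tau\le L$. We call the resulting site set *$\tau$-admissible*.

**Lemma D.1 (Cell radii).** *There is $\delta\in(0,1/2]$ such that, for every $\tau$-admissible set and $o\in\Omega$, the variable $R^*(o)=\max_x(R_x-\delta\|x-o\|)_+$ satisfies*
$$\mathbb P(R^*(o)>s)\le Ce^{-cs^d}\qquad\text{for }s\ge C(1+\tau).$$

*Proof.* Let $k$ be a large integer and $\delta=1/(2k)$. For each dyadic $b\le CL$, partition $\Omega$ into the Voronoi regions of a maximal $b$-separated subset. These *blocks* have diameter at most $2b$ and volume at least $cb^d$. Assign each site to the block containing its unmoved position. Call a block $Q$ *overloaded* if it has more than $(1-\epsilon/4)|Q|$ sites. By Chernoff's bound, this has probability at most $Ce^{-cb^d}$.

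Suppose $R^*(o)>s$, with the maximum attained at $x_0$, and put $R=R_{x_0}$. Then
$$R>s,\qquad\|x_0-o\|\le2kR,\qquad R_x\le R+\delta\|x-x_0\|\ \text{ for all }x.$$
Also $R\le CL$, because $u$ vanishes somewhere in $\Omega$. Choose $b$ with $R/(12\sqrt k)<b\le R/(6\sqrt k)$. The lower bound on $s$ ensures $b\ge1+\tau$, so each site is within $3b$ of every point of its block.

Let $Y_0=\{x_0\}$. Let $U_j$ be the union of the blocks of the sites in $Y_j$, and let $Y_{j+1}$ consist of the sites whose cells meet $U_j$. By induction, $p_x\ge R^2-9jb^2$ on $Y_j$ and $u\ge R^2-9(j+1)b^2$ on $U_j$. For $j<k$ the pressure on $U_j$ is thus positive, so cells cover $U_j$ and $\#Y_{j+1}\ge|U_j|$.

The distances $d_j=\max_{x\in Y_j}\|x-x_0\|$ satisfy $d_{j+1}\le d_j+2R+\delta d_{j+1}$. Hence $d_j\le4kR$ and $U_j\subset B(o,7kR)$ for $j\le k$. If no block in this ball is overloaded, then $|U_{j+1}|\ge|U_j|/(1-\epsilon/4)$, and so
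$$cb^d(1-\epsilon/4)^{-k}\le|U_k|\le Ck^{3d/2}b^d.$$
Here $c,C$ do not depend on $k$, and we fix $k$ so that the inequality fails.

Consequently, for some dyadic $b>s/(12\sqrt k)$, one of the boundedly many blocks in $B(o,84k^{3/2}b)$ is overloaded. A union bound finishes the proof. □

If $\|x-o\|\le R_x$, then $R_x\le2R^*(o)$. Hence $u(o)\le4R^*(o)^2$, and
$$\|u(o)\|_{L^8}\le C(1+\tau)^2.\tag{11}$$

**Lemma D.2 (Regularity).** *For $o\in\Omega$, the equilibrium of a $1$-admissible set is $R$-regular at $o$ with probability at least $1-Ce^{-R^c}$.*

*Proof.* We may take $R$ large. Choose $\gamma>0$ with $(1+8\gamma)^d(1-\epsilon/2)\le1-\epsilon/4$. Let $Z\ni o$ be a maximal $1$-separated subset of $\Omega\cap B(o,4R)$. By Lemma D.1 and Chernoff's bound, with probability at least $1-CR^de^{-c\ell^d}$, every $z\in Z$ has two properties:

- $R^*(z)\le\gamma\ell$;
- $B(z,(\frac12+4\gamma)\ell)$ contains at most $|\Omega\cap B(z,\ell/2)|-1$ unmoved points.

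The second property is automatic if $\ell/2>\operatorname{diam}\Omega$.

On this event, a site with $\|x-o\|<R+2\ell+R_x$ lies in $B(o,3R)$, because $R_x\le\gamma\ell+\|x-o\|/2$. It is then within distance $2$ of $Z$, so $R_x\le2\gamma\ell$. This gives (R1).

For a site $x\in B(o,R)$, choose $z\in Z$ within distance $2$. Every cell meeting $B(z,\ell/2)$ has its unmoved site in $B(z,(\frac12+4\gamma)\ell)$. These cells leave volume at least one of $\Omega\cap B(z,\ell/2)\subset B(x,\ell)$ uncovered. This gives (R2). □

Lemmas C.3 and D.2, together with (11) and Hölder's inequality, show that $1$-admissible sets $Y,Y'$ that agree in $B(o,R)$ satisfy
$$\|u_Y(o)-u_{Y'}(o)\|_{L^4}\le Ce^{-R^c}.\tag{12}$$

## E THE BOUNDARY FORCE

Section E.1 treats large shifts. Section E.2 identifies the local limit at the boundary, and Section E.3 uses it for small shifts.

### E.1 Proof of Proposition 4.2

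The set $X-t$ is $\|t\|$-admissible, so part (a) follows from (11).

For (b), let $p,u$ be the equilibrium of $X$, and let $\|t\|=T$. Apply (8) with $q_x=\max\{p_x,\operatorname{dist}(x,\Omega+t)^2\}$:
$$\Phi(t)-\Phi(0)\ge\sum_x\operatorname{dist}(x,\Omega+t)^2-\sum_{x:\,\operatorname{dist}(x,\partial\Omega)\le T}p_x-\int_{\mathbb R^d\setminus\Omega}u.$$
The two subtracted terms do not depend on the direction of $t$. The last is at most $C\sum_xR_x^{d+2}\mathbb 1\{R_x>\operatorname{dist}(x,\partial\Omega)\}$. Given the position of $x$, Lemma D.1 bounds the tail of $R_x\le R^*(x)$. The subtracted terms therefore have total mean at most $CAT$.

Integrating over lines parallel to $t$ that pass through a central ball of radius $cL$ gives $|\Omega\setminus(\Omega+t)|\ge cAT$. So for a small constant $b$, the set $\{x\in\Omega:\operatorname{dist}(x,\Omega+t)>2bT\}$ has volume at least $cAT$. By Chebyshev's inequality, it contains at least $cAT$ sites except with probability $C/T$. A union bound over a $bT$-net of the sphere, which has bounded size, shows that the first sum is at least $cAT^3$ for all $\|t\|=T$.

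Markov's inequality for the subtracted terms now gives $\min_{\|t\|=T}\Phi(t)-\Phi(0)\ge cAT^3$ with probability at least $1-C/T$. Convexity along rays proves (b). □

### E.2 The half-space limit

Let $d\ge2$, and let $\eta$ be a Poisson process of intensity $1-\epsilon_n$ on $\Omega$. For $\|t\|\le1$, let $\eta_{s,t}$ result from moving each point by $-t$ independently with probability $s$. Thus $\eta_{1,t}=\eta-t$.

Given their cardinality, these sets are $1$-admissible outside an event of probability $e^{-cn}$. Put $u_Y=0$ when $\#Y\ge n$. All pressures are at most $CL^2$ and all relevant distances are at most $CL$, so (11) and (12) remain valid.

**Lemma E.1.** *Let $y\in\partial K$ have a unique outer normal, and let $H=\{z:\langle z,\mathbf n(y)\rangle\le0\}$. Fix $s\in[0,1]$. Let $t_n\to0$ and $z_n\to z\in H$, with $\operatorname{dist}(Ly+z_n,\Omega)\le1$. There is a coupling under which, locally uniformly in probability,*
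$$u_\eta(Ly+\cdot)\to U,\qquad u_{\eta_{s,t_n}}(Ly+\cdot)\to U,\qquad u_{\eta_{s,t_n}\cup\{Ly+z_n\}}(Ly+\cdot)\to U^z.$$
*The law of the continuous pair $(U,U^z)$ depends only on $(\epsilon,H,z)$ and is equivariant under rotations.*

*Interpretation.* Near almost every boundary point, the pressure has the same limit up to rotation, whatever the shape of $K$.

*Proof.* The sets $\Omega-Ly$ increase, lie in $H$, and exhaust its interior. Construct all the recentered processes from one unit-intensity Poisson process on $\mathbb R^d$, with independent uniform marks for thinning and moving. Almost surely they converge, site by site on bounded sets, to a Poisson process of intensity $1-\epsilon$ on $H$. In the third case the limit also contains $z$.

Let $R_0(n)$ be the least integer such that the recentered equilibrium is $R$-regular at $0$ for all integers $R\ge R_0(n)$. By Lemma D.2 this sequence is tight. By Fatou's lemma, it almost surely has a bounded subsequence.

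Along any subsequence on which $R_0(n)$ is bounded, (R1) bounds each price and leaves only finitely many relevant sites on each bounded set. So along a further subsequence, prices converge and pressures converge locally uniformly. Ties have measure zero, so cell volumes converge and the limit is an equilibrium in $H$. Condition (R1) passes to the limit because its hypothesis is a strict inequality. Condition (R2) passes to the limit by the reverse Fatou lemma.

By Lemma C.3, the limiting site set has at most one equilibrium that is $R$-regular for all large integers $R$. Hence all these subsequential limits coincide. For each fixed $B$, the locally uniform error multiplied by $\mathbb 1\{R_0(n)\le B\}$ thus tends to zero almost surely. Tightness gives convergence in probability, and uniqueness gives equivariance. □

Define
$$J(z)=\int_{\partial H}\mathbb E[U^z-U]\,dS,\qquad\kappa=(1-\epsilon)J(0),\qquad\varsigma^2=\int_{\partial H}\operatorname{Cov}\big(U(0),U(z')\big)\,dS(z').$$
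By equivariance, $\kappa$ and $\varsigma^2$ depend only on $(d,\epsilon)$. The next section shows that both are finite and positive.

### E.3 Proof of Proposition 4.1

We use two facts from Last & Penrose (2017, Chapters 18–19). Let $F$ be a bounded measurable function of a Poisson process $\zeta$ with finite intensity measure $\Lambda$, and put $g_\Lambda(x)=\mathbb E[F(\zeta\cup\{x\})-F(\zeta)]$. Then, with $\Lambda_s=(1-s)\Lambda_0+s\Lambda_1$,
$$\operatorname{Var}F\ge\int g_\Lambda^2\,d\Lambda,\qquad\mathbb E_{\Lambda_1}F-\mathbb E_{\Lambda_0}F=\int_0^1\!\!\int g_{\Lambda_s}\,d(\Lambda_1-\Lambda_0)\,ds.\tag{13}$$

*Step 1 (local limits).* For $Y\in\{\eta,\eta-t_n\}$, put $u_Y^{[R]}(o)=\mathbb E[u_Y(o)\mid\eta\cap B(o,R+1)]$. Resampling outside the ball and using (12) gives
$$\|u_Y(o)-u_Y^{[R]}(o)\|_{L^4}\le Ce^{-R^c}.\tag{14}$$
Approximations based on disjoint balls are independent. So for $Y,Y'\in\{\eta,\eta-t_n\}$,
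$$|\operatorname{Cov}(u_Y(o),u_{Y'}(o'))|\le Ce^{-\|o-o'\|^c}.$$
Also, by (12), $g_s(x)=\mathbb E[G(\eta_{s,t_n}\cup\{x\})-G(\eta_{s,t_n})]$ is bounded uniformly over $x$ within distance one of $\Omega$.

Almost every $y\in\partial K$ has a unique normal. For such $y$, near the origin, $\partial\Omega-Ly$ is a graph over $\partial H$ whose height and slope tend to zero locally uniformly. On bounded parts of the graph we can pass to the limit by Lemma E.1 and the moment bound (11). The remaining parts are uniformly small, by the decay estimates and the bound $Cs^{d-1}$ on surface area. Therefore
$$g_s(Ly+z_n)\to-J(z)\,\mathbf n(y),\tag{15}$$
$$\int_{\partial\Omega}\operatorname{Cov}\big(u_Y(Ly),u_{Y'}(o)\big)\,\mathbf n(o)\,dS(o)\to\varsigma^2\,\mathbf n(y).$$
Both sequences are uniformly bounded. Integrating the second against $\mathbf n(y)\,dS(y)$ gives
$$A^{-1}\operatorname{Cov}\big(G(Y),G(Y')\big)\to\varsigma^2M_K\tag{16}$$
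for all four choices of $(Y,Y')$. In particular, $G(\eta-t_n)-G(\eta)$ has covariance $o(A)$.

*Step 2 (positivity).* Choose a constant $b$ such that, for the process $\eta$, the event $\{R^*(Ly)\le b,\ \#\eta<n\}$ has probability at least $1/2$. On this event, no site outside $B=\bar B(Ly,2b)$ contributes to the pressure at $Ly$. Deleting sites raises no price, so $\mathbb P(u_{\eta\setminus B}(Ly)=0)\ge1/2$. This last event is independent of $\{\eta\cap B=\emptyset\}$. Hence $\mathbb P(u_\eta(Ly)=0)\ge c$, and the portmanteau theorem gives $\mathbb P(U(0)=0)\ge c$.

Let $b_d$ be the radius of a ball of volume one. Every equilibrium price is at least $b_d^2$, so $U^z(0)\ge b_d^2-\|z\|^2$. By Lemma C.1, $U^z\ge U$ everywhere. Continuity now gives $J(z)>0$ for $\|z\|<b_d$. In particular, $\kappa>0$.

Apply the variance bound in (13) to each coordinate of $G(\eta)$. Use the coordinates $x=(L-a)y$ with $y\in\partial K$, in which $dx=(L-a)^{d-1}\langle y,\mathbf n(y)\rangle\,da\,dS(y)$. By (15), (16) and Fatou's lemma,
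$$\varsigma^2\operatorname{tr}M_K\ge(1-\epsilon)\int_{\partial K}\int_0^\infty J(-ay)^2\langle y,\mathbf n(y)\rangle\,da\,dS(y)>0,$$
where $J$ is computed in the tangent half-space at $y$.

*Step 3 (the mean).* Since $K=-K$, we have $\mathbb EG(\eta)=0$. The divergence theorem gives, for smooth $g$,
$$\int g\,(\mathbb 1_{\Omega-t}-\mathbb 1_\Omega)\,dx=-\int_0^1\!\!\int_{\partial\Omega}g(o-at)\langle t,\mathbf n(o)\rangle\,dS(o)\,da.$$
This is an identity of finite signed measures, so it holds for all bounded Borel $g$. By (13), (15) and dominated convergence,
$$\begin{aligned}\mathbb EG(\eta-t_n)&=-(1-\epsilon_n)A\int_0^1\!\!\int_0^1\!\!\int_{\partial K}g_s(Ly-at_n)\langle t_n,\mathbf n(y)\rangle\,dS(y)\,da\,ds\\&=\kappa AM_Kt_n+o(A\|t_n\|).\end{aligned}$$
Together with Step 1, this proves the expansion for the Poisson sample.

*Step 4 (normality).* Take $R=L^{1/7}$ and a unit vector $e$. By (14), replacing $u_\eta$ by $u_\eta^{[R]}$ changes $\langle e,G(\eta)\rangle$ by $o(1)$ in $L^2$. A grid of side $R$ cuts the new integral into at most $CA$ terms. These terms have $L^3$ norms at most $CR^{d-1}$ and a dependency graph of bounded degree. By (16) and Step 2, their sum has variance of order $A$.

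Theorem 2.7 of Chen & Shao (2004) applies to a centered sum with variance one, $k$ terms, third absolute moments at most $\mu_3$, and a dependency graph of degree at most $q$. It bounds the Kolmogorov distance to $\mathcal N(0,1)$ by $75q^{10}k\mu_3$. Here the bound is
$$CA\cdot R^{3(d-1)}A^{-3/2}=CA^{-1/14}\to0.$$
The Cramér–Wold device gives $A^{-1/2}G(\eta)\Rightarrow\mathcal N(0,\varsigma^2M_K)$.

*Step 5 (fixed sample size).* Realize $X$ and $\eta$ as the first $n-m$ and the first $N'$ terms of one i.i.d. uniform sequence, with $N'$ an independent Poisson variable of mean $n-m$. Let $\|t\|\le1$. By (12), adding one uniform point to a sample of size at most $(1-\epsilon/2)n$ changes $G(\cdot-t)$ in $L^1$ by at most
$$\frac Cn\int_{\partial\Omega}\int_\Omega e^{-\|x-t-o\|^c}dx\,dS(o)\le\frac{CA}n.$$
Since $\mathbb E|N'-(n-m)|\le\sqrt n$ and $A=o(n)$,
$$\mathbb E\|G(X-t)-G(\eta-t)\|\le CA/\sqrt n+CAL^2e^{-cn}=o(\sqrt A).$$
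Both conclusions therefore transfer to $\nabla\Phi(t)=G(X-t)$. □
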